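\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}

\title{A short proof of synchronization for neuronal oscillators under strong diffusive coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steur, Tyukin and Nijmeijer showed that symmetric gap-junction networks of identical Hodgkin-Huxley, Morris-Lecar, FitzHugh-Nagumo or Hindmarsh-Rose neurons have ultimately bounded solutions, and synchronize when the second eigenvalue of the coupling matrix is large. They relied on a theorem of Pogromsky and Nijmeijer about strictly semi-passive systems with convergent internal dynamics. We give a short, self-contained proof of that theorem and of its application to the four models. A telescoping sum turns the convergence assumption into Euclidean contraction. This one inequality bounds the internal variables and makes the variance of the network decay exponentially. The storage function need not be radially unbounded. We do assume explicitly a property that the earlier boundedness argument takes for granted: the total dissipation of the cells is positive outside a ball. All four models have this property, and a counterexample shows that the general theorem is false without it.
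\end{abstract}

\end{frontmatter}

\section{Introduction}

Many groups of nerve cells fire in step, and electrical synapses are one of the means by which they do so \cite{ben2004}. Such a synapse, or gap junction, passes a current proportional to the voltage difference between two cells. It acts on the membrane potentials only. One therefore has to explain why it also brings the remaining variables into agreement, and why it does not destabilize the network.

Rigorous answers for strong coupling were first given model by model. In \cite{lab2003} two Hodgkin-Huxley neurons are treated, and in \cite{oud2004} an ensemble of Hindmarsh-Rose neurons. Steur, Tyukin and Nijmeijer \cite{steur2009} covered four standard models and every connected symmetric topology. They check semi-passivity for each model, check convergence of the internal dynamics by Demidovich's criterion \cite{pav2004}, and then quote a theorem of Pogromsky and Nijmeijer \cite{pog2001}, which is Theorem 1 of their paper. The usual proof of that theorem passes to the differences $x_1-x_j$, reduces the coupling matrix by a similarity transformation, and assembles a Lyapunov function from separate pieces for the outputs and the internal variables; see \cite{pog2001} and, with delays, \cite{mur2017}. Later results on all-to-all networks of Hodgkin-Huxley type include \cite{bos2018,you2026}.

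We prove the general theorem and the neuronal result from first principles. Three observations shorten the argument.
\begin{enumerate}
\item The function $V_0$ in the convergence assumption can be replaced by its quadratic part. The ordinary variance of the cell states is then a Lyapunov function, and the coupling matrix is never transformed.
\item A storage function has to control the membrane potential only, because contraction controls the other variables.
\item The four models have only two structures, and a crude growth estimate settles each. No separate existence argument is needed.
\end{enumerate}

The tools are familiar. Storage functions are summed over the network in \cite{pog1999,pog2001}. Deriving synchrony from a one-sided Lipschitz inequality is standard \cite{wu1995,stan2007,del2011}. The closest combination of the two that we know is \cite{cor2020}, where the whole state is coupled and the storage functions are radially unbounded. Passing from incremental stability to an infinitesimal quadratic inequality is also a known idea, see \cite{and2016}. Our contribution is to reduce the output-coupled theorem, with its general $V_0$, and the four models to these elementary estimates.

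One point in the statement has to be corrected. In \cite{steur2009} the dissipation $H$ of a single cell is assumed positive outside a ball, and the boundedness proof then treats $\sum_jH(x_j)$ as having the same property. This does not follow, since some cells can remain inside the ball. We show that with the literal assumption both conclusions of Theorem 1 of \cite{steur2009} can fail. We therefore impose positivity on the sum. It is automatic when $H$ is radially unbounded, as assumed in \cite{cor2020}, and so it places no restriction on the four models. (When the whole state is coupled, the coupling term can make up for the missing dissipation \cite{laz2023}.)

Section \ref{sec:semi} treats semi-passivity and the four models. Section \ref{sec:sync} states and proves the theorem. Section \ref{sec:inst} contains the counterexample, which is not used elsewhere, and Section \ref{sec:disc} sums up.

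We write $\norm{\cdot}$ for the Euclidean norm, $\col(\cdot)$ for a stacked column vector, and $\one=\col(1,\ldots,1)$. A function is positive definite if it vanishes at the origin and is positive elsewhere. It is radially unbounded on a set if it tends to $+\infty$ as $\norm{x}\to\infty$ within that set. Positive semi-definite matrices are symmetric.

\section{Semi-passivity}\label{sec:semi}

A cell is a system
\begin{equation}\label{eq:cell}
\dot y=a(y,z)+u,\qquad \dot z=q(z,y),
\end{equation}
with membrane potential $y\in\Real$, input current $u\in\Real$ and internal variables $z\in\Real^m$. We put $x=\col(y,z)$ and assume that $f=\col(a,q)$ is locally Lipschitz on $\Real^{m+1}$. The state space is $\Dcal=\Real\times Z$, where $Z\subset\Real^m$ is nonempty, closed, and forward invariant under $\dot z=q(z,y(t))$ for every continuous $y(\cdot)$. Theorem 1 of \cite{steur2009} concerns $Z=\Real^m$; for gating variables we take $Z=[0,1]^m$.

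\begin{defn}[Strict semi-passivity \cite{pog1999,pog2001}]
The cell \eqref{eq:cell} is strictly semi-passive in $\Dcal$ if there are a $C^1$ storage function $V\geq0$ and a function $H$, positive outside some ball, such that
\begin{equation}\label{eq:diss}
\dot V\leq yu-H(x)\qquad\text{for all }x\in\Dcal,\ u\in\Real.
\end{equation}
\end{defn}

A network consists of $k\geq2$ copies of the cell, with stacked states, outputs and inputs $\bx\in\Dcal^k$, $\by$ and $\bu$, closed by
\begin{equation}\label{eq:coupling}
\bu=-\Gamma\by .
\end{equation}
Gap junctions with conductances $\gamma_{ij}=\gamma_{ji}\geq0$ give $u_j=\sum_i\gamma_{ji}(y_i-y_j)$. In that case $\Gamma\one=0$, and $\Gamma$ is positive semi-definite because $\by^\top\Gamma\by=\sum_{i<j}\gamma_{ij}(y_i-y_j)^2$.

The condition on the total dissipation is
\begin{equation}\label{eq:total}
\sum_{j=1}^kH(x_j)>0\qquad\text{for all }\bx\in\Dcal^k\text{ outside some ball.}
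\end{equation}
If $H$ is continuous and radially unbounded on $\Dcal$, then it is bounded below, and \eqref{eq:total} holds for every $k$.

In the models below, $z=\col(w_1,\ldots,w_m)$ and $I\in\Real$ is a constant current.

\subsubsection*{Hodgkin-Huxley and Morris-Lecar models}

We take the capacitance equal to one; the change of time unit that achieves this only multiplies the rates below by a positive constant. Both models read
\begin{equation}\label{eq:cond}
\begin{split}
\dot y&=g_L(E_L-y)+g_1(x)(E_1-y)+g_2(x)(E_2-y)+I+u,\\
\dot w_i&=\alpha_i(y)(1-w_i)-\beta_i(y)w_i ,
\end{split}
\end{equation}
with $g_L>0$ and smooth positive rates $\alpha_i,\beta_i$. For Hodgkin-Huxley, $m=3$, $g_1=g_{Na}w_1^3w_2$, $g_2=g_Kw_3^4$ and, with $\psi(s)=s/(e^s-1)$,
\begin{align*}
\alpha_1&=\psi(2.5-y/10),&\alpha_2&=0.07e^{-y/20},&\alpha_3&=0.1\,\psi(1-y/10),\\
\beta_1&=4e^{-y/18},&\beta_2&=(e^{3-y/10}+1)^{-1},&\beta_3&=0.125e^{-y/80}.
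\end{align*}
For Morris-Lecar, $m=1$, $g_1=g_{Ca}\alpha_\infty(y)$, $g_2=g_Kw_1$, $\alpha_1=\kappa\beta_\infty$ and $\beta_1=\kappa(1-\beta_\infty)$. Here $\alpha_\infty,\beta_\infty$ are sigmoids with values in $(0,1)$, and $\kappa(y)$ is a positive multiple of a hyperbolic cosine. The constants $g_{Na},g_K,g_{Ca}$ are positive.

\begin{prop}\label{prop:cond}
These two models are strictly semi-passive in $\Dcal=\Real\times[0,1]^m$, with quadratic $V$ and continuous, radially unbounded $H$.
\end{prop}

\begin{proof}
The cube and its interior are forward invariant, since $\dot w_i>0$ at $w_i=0$ and $\dot w_i<0$ at $w_i=1$. On $\Dcal$ the conductances $g_1,g_2$ are nonnegative and bounded, so for some $M$
\begin{equation}\label{eq:leak}
y\,a(y,z)\leq-g_Ly^2+M|y|.
\end{equation}
Take $V=y^2/2$ and $H=g_Ly^2-M|y|$.
\end{proof}

\begin{remark}
The storage function in \cite{steur2009} also contains the squares of the gating variables. It is better to omit them: for Hodgkin-Huxley, $w_2^2/2$ contributes the term $\alpha_2(y)w_2(1-w_2)$ to $\dot V$, and this grows exponentially as $y\to-\infty$.
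\end{remark}

\subsubsection*{FitzHugh-Nagumo and Hindmarsh-Rose models}

With positive constants $b_i$, the FitzHugh-Nagumo model is
\[
\dot y=y-y^3/3-w_1+I+u,\qquad \dot w_1=b_1(y+b_2-b_3w_1),
\]
and the Hindmarsh-Rose model is
\begin{gather*}
\dot y=-b_1y^3+b_2y^2+w_1-w_2+I+u,\\
\dot w_1=b_3-b_4y^2-w_1,\qquad \dot w_2=b_5\bigl(b_6(y+b_7)-w_2\bigr).
\end{gather*}

\begin{prop}\label{prop:poly}
These two models are strictly semi-passive in $\Dcal=\Real^{m+1}$, with quadratic $V$ and continuous, radially unbounded $H$.
\end{prop}

\begin{proof}
In both, $a$ is a cubic in $y$ with negative leading coefficient plus a linear function of $z$, and $\dot w_i$ is a negative multiple of $w_i$ plus $O(1+y^2)$. By Young's inequality there are $\delta,M>0$ with
\begin{equation}\label{eq:growth}
y\,a\leq-\delta y^4+M(1+|y|\norm{z}),\qquad z^\top q\leq-\delta\norm{z}^2+M(1+y^4).
\end{equation}
As in \cite{oud2004}, give the internal variables a small weight. With $\mu=\delta/(2M)$ and $V=(y^2+\mu\norm{z}^2)/2$, inequality \eqref{eq:diss} holds for
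\[
H=\tfrac{\delta}{2}y^4+\mu\delta\norm{z}^2-M|y|\norm{z}-(1+\mu)M .
\]
This is radially unbounded because $M|y|\norm{z}\leq\frac{\mu\delta}{2}\norm{z}^2+O(y^2)$.
\end{proof}

\section{Synchronization of diffusively coupled oscillators}\label{sec:sync}

Let $\Acal=\{\bx\in\Dcal^k: x_1=\dots=x_k\}$ be the set of synchronous states.

\begin{thm}[cf.\ \cite{pog2001} and {\cite[Theorem 1]{steur2009}}]\label{thm:sync}
Suppose that the $k$ cells in the network \eqref{eq:cell}, \eqref{eq:coupling} satisfy the following assumptions.
\begin{enumerate}
\item The cell is strictly semi-passive in $\Dcal$, and \eqref{eq:total} holds.
\item There are a positive definite $C^2$ function $V_0$ on $\Real^m$ and a number $\alpha_0>0$ such that, for all $z',z''\in\Real^m$ and $y\in\Real$,
\begin{equation}\label{eq:V0}
\nabla V_0(z'-z'')^\top\bigl(q(z',y)-q(z'',y)\bigr)\leq-\alpha_0\norm{z'-z''}^2 .
\end{equation}
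\end{enumerate}
Then there are a compact set $K\subset\Dcal^k$ and a number $\bar\lambda>0$, both independent of $\Gamma$, with these properties.
\begin{enumerate}
\item[(a)] If $\Gamma$ is positive semi-definite, every solution in $\Dcal^k$ exists for all $t\geq0$, enters $K$ and stays there.
\item[(b)] If in addition $\Gamma\one=0$ and the second smallest eigenvalue of $\Gamma$ satisfies $\lambda_2\geq\bar\lambda$, then $K\cap\Acal$ is globally asymptotically stable in $\Dcal^k$, and all differences $x_i-x_j$ tend to zero exponentially.
\end{enumerate}
\end{thm}

\subsection{Convergent systems}

Demidovich's criterion for convergence \cite{pav2004} gives \eqref{eq:V0} with a quadratic $V_0$. The next lemma shows that the quadratic case is the general one.

\begin{lem}\label{lem:quad}
Under assumption 2 there are a linear change of the variable $z$ and a number $\alpha>0$ such that, for all $z',z'',y$,
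\begin{equation}\label{eq:contr}
(z'-z'')^\top\bigl(q(z',y)-q(z'',y)\bigr)\leq-\alpha\norm{z'-z''}^2 .
\end{equation}
\end{lem}

\begin{proof}
The origin minimizes $V_0$, so $\nabla V_0(0)=0$ and $P=\nabla^2V_0(0)$ is positive semi-definite. Put $\zeta=z'-z''$, cut the segment from $z''$ to $z'$ into $N$ equal pieces, and add the inequalities \eqref{eq:V0} for the pieces. The sum telescopes to
\[
N\,\nabla V_0(\zeta/N)^\top\bigl(q(z',y)-q(z'',y)\bigr)\leq-\alpha_0\norm{\zeta}^2 .
\]
Letting $N\to\infty$ replaces $N\nabla V_0(\zeta/N)$ by $P\zeta$. In particular $P\zeta\neq0$ for $\zeta\neq0$, so $P$ is positive definite. In the variable $P^{1/2}z$ we obtain \eqref{eq:contr} with $\alpha=\alpha_0/\lambda_{\max}(P)$.
\end{proof}

\subsection{Proof of the theorem}

A linear change of $z$ affects neither assumption 1 nor the conclusions, so we may assume \eqref{eq:contr}. We use it twice, comparing each cell first with the origin and then with the network mean.

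\begin{proof}[Proof of (a)]
Since \eqref{eq:diss} holds for every $u$, we have $\partial V/\partial y=y$ on $\Dcal$ (cf.\ \cite{hill1976}). Hence $V\geq y^2/2$. Let $W=\sum_jV(x_j)$, and let $c>0$ exceed the values of $W$ on the ball in \eqref{eq:total}. From \eqref{eq:diss}, and from \eqref{eq:contr} with $z''=0$,
\begin{align}
\dot W&\leq-\by^\top\Gamma\by-\sum_jH(x_j)<0&&\text{where }W\geq c,\label{eq:W}\\
\tfrac{d}{dt}\norm{z_j}&\leq\norm{q(0,y_j)}-\alpha\norm{z_j}&&\text{where }z_j\neq0.\label{eq:z}
\end{align}
Along any solution, \eqref{eq:W} bounds $W$ and therefore $\by$, and then \eqref{eq:z} bounds each $z_j$. So solutions are bounded and exist for all $t\geq0$.

Choose $R$ such that $\alpha R\geq1+\norm{q(0,s)}$ whenever $s^2\leq2c+2$. By \eqref{eq:W} and \eqref{eq:z}, the compact sets
\[
K_\eps=\{\bx\in\Dcal^k:\ W\leq c+\eps,\ \norm{z_j}\leq R+\eps\text{ for all }j\},\qquad0\leq\eps\leq1,
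\]
are forward invariant. Along a bounded solution the continuous function $\dot W$ stays away from zero as long as $W\geq c$. Thus $W$ falls below $c$, and after that each $\norm{z_j}$ falls below $R$. Take $K=K_0$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\Bcal\subset\Real^{m+1}$ be a ball with $K_1\subset\Bcal^k$, let $L$ be a Lipschitz constant of $f$ on $\Bcal$, and put
\[
\bar\lambda=\alpha+2L^2/\alpha .
\]
For $\bx\in K_1$ the mean $\bar x=\col(\bar y,\bar z)$ of the $x_j$ lies in $\Bcal$. Write $e_j=x_j-\bar x=\col(\eta_j,\zeta_j)$. Adding and subtracting $q(\bar z,y_j)$, and using \eqref{eq:contr} and Young's inequality, we get
\[
e_j^\top\bigl(f(x_j)-f(\bar x)\bigr)\leq2L|\eta_j|\norm{e_j}-\alpha\norm{\zeta_j}^2\leq\bar\lambda\eta_j^2-\tfrac{\alpha}{2}\norm{e_j}^2 .
\]
Let $U=\sum_j\norm{e_j}^2$ and $\eta=\col(\eta_1,\ldots,\eta_k)$. Since $\sum_je_j=0$ and $\Gamma\one=0$,
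\[
\tfrac12\dot U=\sum_je_j^\top\bigl(f(x_j)-f(\bar x)\bigr)-\eta^\top\Gamma\eta
\leq(\bar\lambda-\lambda_2)\norm{\eta}^2-\tfrac{\alpha}{2}U .
\]
So $\dot U\leq-\alpha U$ on $K_1$, and by (a) all differences decay exponentially. It also follows that the compact sets $K_\eps\cap\{U\leq\eps\}$, $0<\eps\leq1$, are forward invariant and that every solution enters each of them. They are neighborhoods of $K\cap\Acal$ in $\Dcal^k$ and shrink to it as $\eps\to0$. Hence $K\cap\Acal$ is nonempty, stable and globally attractive.
\end{proof}

\subsection{Networks of neurons}

\begin{cor}\label{cor:neurons}
For each of the four models and every $k\geq2$, conclusions (a) and (b) of Theorem \ref{thm:sync} hold, gating variables being taken in $[0,1]$.
\end{cor}

\begin{proof}
Propositions \ref{prop:cond} and \ref{prop:poly} give assumption 1. In all four models $\dot w_i$ is a function of $y$ minus $\kappa_i(y)w_i$, so \eqref{eq:V0} holds with $V_0=\norm{z}^2/2$ provided that $\inf\kappa_i>0$. For FitzHugh-Nagumo and Hindmarsh-Rose the $\kappa_i$ are positive constants. For Morris-Lecar, $\kappa_1=\kappa$ is a positive multiple of a hyperbolic cosine. For Hodgkin-Huxley, $\kappa_i=\alpha_i+\beta_i$ is the sum of a positive increasing and a positive decreasing function, so $\kappa_i\geq\min\{\alpha_i(0),\beta_i(0)\}$.
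\end{proof}

\begin{remark}\label{rem:size}
For these models and gap-junction coupling, $\bar\lambda$ can be chosen independently of $k$. To see this we use contracting rectangles, as is done for reaction-diffusion equations in \cite{rau1978,con1978}. Let $\rho=\max_j\max\{|y_j|,\norm{z_j}^{2/5}\}$. If $|y_j|=\rho$, then $y_ju_j\leq0$. For the two polynomial models, \eqref{eq:growth} therefore gives, for $\rho>0$,
\begin{align*}
\tfrac{d}{dt}|y_j|&\leq-\delta\rho^3+M(\rho^{-1}+\rho^{5/2})&&\text{if }|y_j|=\rho,\\
\tfrac{d}{dt}\norm{z_j}^{2/5}&\leq\tfrac25\bigl(-\delta\rho+M(\rho^{-4}+1)\bigr)&&\text{if }\norm{z_j}^{2/5}=\rho.
\end{align*}
For \eqref{eq:cond} only the first case occurs when $\rho$ is large, and \eqref{eq:leak} gives $\frac{d}{dt}|y_j|\leq-g_L\rho+M$. So there is a $\rho_0$, depending only on the cell, such that every term attaining the maximum has derivative at most $-1$ when $\rho\geq\rho_0$. The sets $\{\rho\leq\rho_0+\eps\}$ can then replace $K_\eps$ in the proof of (b), and $\Bcal$ no longer depends on $k$.
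\end{remark}

\section{A diffusion driven instability}\label{sec:inst}

We now show that \eqref{eq:total} cannot be deleted from Theorem \ref{thm:sync}. In the example one cell stays where it produces energy. It feeds a second cell faster than the second can dissipate.

\begin{prop}\label{prop:counter}
There is a smooth cell on $\Dcal=\Real^4$ that satisfies assumption 2 and is strictly semi-passive, with $V$ radially unbounded, $V(0)=0$ and $H\geq1$ outside a ball, for which the following holds. For every $\gamma\geq1$, two copies joined by a gap junction of conductance $\gamma$ have a solution with $x_1$ bounded and $\norm{x_2}\to\infty$.
\end{prop}

\begin{proof}
Let $q(z,y)=\col(y^3,0,0)-z$, which satisfies \eqref{eq:V0} with $V_0=\norm{z}^2/2$. We prescribe the solutions first, and then construct $V$ and $a$.

\emph{The solutions.} Take a smooth function $\phi\geq0$, not identically zero, with support in $(0,1)$, and put $p(t)=1+\sum_{i\geq1}i^{1/3}\phi\bigl(i^{3/4}(t-i)\bigr)$. Then
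\begin{equation}\label{eq:spikes}
p\geq1,\qquad p=O(t^{1/3}),\qquad\int_i^{i+1}(p^2-1)\,dt\to0,\qquad\int_i^{i+1}p^3\,dt\to\infty .
\end{equation}
For $\gamma>0$ define $x_1$ by
\[
\dot y_1=2+\gamma(p-y_1),\qquad\dot z_1=q(z_1,y_1),\qquad x_1(0)=0.
\]
By \eqref{eq:spikes}, $y_1\to1+2/\gamma$, and so $z_1\to\col((1+2/\gamma)^3,0,0)$. If $\gamma\geq1$, then $\norm{x_1}<30$ for large $t$. Define $x_2$ by $y_2=p$ and
\[
z_2=\xi(t,\gamma)=e^{-t}\col(F(t),1,\gamma),\qquad F(t)=\int_0^te^sp(s)^3\,ds .
\]
Then $\dot z_2=q(z_2,y_2)$. By \eqref{eq:spikes}, $e^{-t}F(t)$ tends to infinity and is $O(t)$. Put $u_2=\gamma(y_1-p)$. The time averages of $p$ and $p^2$ tend to $1$, so that of $pu_2$ tends to $2$. Hence, for each fixed $\gamma$,
\[
\sigma(t,\gamma):=\int_0^t(pu_2-1)\,ds-\tfrac12p(t)^2-\log\bigl(1+\norm{\xi(t,\gamma)}^2\bigr)=t+o(t).
\]

\emph{The storage function.} Since $F$ is a diffeomorphism of $(0,\infty)$, the formula $z=r\,\xi(t,\gamma)$ defines smooth coordinates $(r,t,\gamma)\in(0,\infty)^3$ on the open positive octant. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $V=y^2/2+S(z)$, where
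\[
S(z)=\log(1+\norm{z}^2)+\chi(r)\chi(t)\chi(\gamma)\chi(\sigma)\,\sigma
\]
and the last term is zero outside the octant. On the set $r,t,\gamma\geq\frac12$, a bound on $z$ bounds $t$, because $e^{-t}F(t)\to\infty$, and then bounds $r$ and $\gamma$. This set is therefore closed in $\Real^3$, and $S$ is smooth. The last term is nonnegative and nondecreasing along rays from the origin. Thus $V$ is radially unbounded, and $z^\top\nabla S\geq2\norm{z}^2/(1+\norm{z}^2)$.

\emph{The cell.} Define
\[
H=\chi(y)+(1-\chi(y))\bigl(y^2+z^\top\nabla S\bigr),\qquad a=-\frac{\nabla S^\top q+H}{y}.
\]
For $y\leq\frac12$ the quotient equals $-y-y^2\,\partial S/\partial w_1$, so $a$ is smooth. We have $\dot V=yu-H$, and $H\geq1$ if $|y|\geq1$ or $\norm{z}\geq1$. For $\gamma\geq1$ and large $t$,
\[
V(x_2)=\int_0^t(pu_2-1)\,ds,\qquad H(x_2)=1 .
\]
Differentiating the first identity and dividing by $p$ gives $\dot y_2=a(x_2)+u_2$.

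Finally, change $a$ smoothly inside the ball $\norm{x}<40$ so that $a=2$ for $\norm{x}\leq30$, keeping $H=-ya-\nabla S^\top q$. The cell is still strictly semi-passive. For each $\gamma\geq1$ the pair $(x_1,x_2)$ now solves the network equations from some time onwards, and $\norm{x_2}\to\infty$.
\end{proof}

Here $\lambda_2=2\gamma$ can be arbitrarily large, so ultimate boundedness and synchronization both fail.

\section{Discussion}\label{sec:disc}

The argument has three parts:
\begin{enumerate}
\item the leak current, or the cubic term, makes each of the four models semi-passive;
\item semi-passivity with \eqref{eq:total} bounds the potentials, and contraction then bounds the internal variables;
\item on the resulting compact set, the same contraction makes the variance decay as soon as $\lambda_2\geq\alpha+2L^2/\alpha$.
\end{enumerate}
This recovers the boundedness and synchronization results of \cite{steur2009} for gap-junction networks of the four models with no additional assumption. It also gives exponential convergence and, by Remark \ref{rem:size}, a threshold that is independent of the number of neurons. For general cells, Theorem \ref{thm:sync} adds condition \eqref{eq:total} to the statement printed in \cite{steur2009}, and Proposition \ref{prop:counter} shows that some such addition is unavoidable. The threshold is only sufficient, and we have not tried to make it sharp.

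\end{document}
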